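# Scaling Laws for Multiple Regression with a Trained Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

The test loss of large language models follows power laws in model size and training time, and sketched regression is a standard model for these laws. In sketched multiple regression, $p$ outputs are read from a frozen $m$-dimensional Gaussian sketch, and the known law does not involve $p$. We determine the law when the sketch is trained as well. Let the covariance eigenvalues decay as $i^{-a}$ and the target energy as $i^{-b}$, where $1<b<a+1$. For gradient flow with $m\ge \mathrm{poly}(p)$, we prove that the excess error at time $t$ has order
$$\min\Big\{t^{-\frac{b-1}{a}},\ (t/\sqrt p)^{-\frac{2(b-1)}{a+b-1}}\Big\}+(mt/p)^{-\frac{b-1}{b}}.$$
This holds for all $t\ge1$ if $b\ge a$, and for $t\ge\mathrm{poly}(p)$ otherwise. The last term is new. When $b>a-1$, it makes the known feature-learning exponent transient, and the final exponent does not depend on $a$. For Gaussian inputs, we also prove that no readout network, of any depth or nonlinearity, can sustain an exponent above $(b-1)/b$.

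## 1 Introduction

Large language models improve predictably with model size and training [KMH+20]. Lin et al. [LWK+24] proved a law of this kind for linear regression on a Gaussian sketch. Chen, Guo, Li, Liang, Shi and Song [CGL+25] extended it to multiple regression. Their predictor is $x\mapsto V^\top Rx\in\mathbb R^p$, where the sketch $R$ has $m$ rows and only $V$ is trained. Their law is
$$\sigma^2+\Theta(m^{1-a})+\Theta(t^{-(a-1)/a}),$$
where $t$ is the step size times the effective sample size.

The number of outputs is absent from this formula because a frozen sketch splits the problem into $p$ separate regressions. A trained sketch couples the outputs, since they all have to reshape the same $m$ features. Training also removes the approximation error as soon as $m\ge p$, so one might expect $m$ to stop mattering. This leads to our question:

> *If the sketch is trained together with the readout, how does the error scale with the sketch dimension and the number of outputs?*

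We find that $m$ still matters, through the number $m/p$ of features per output. To learn $k$ input coordinates, training has to overwrite their random initial weights in $p$ directions. This costs a squared distance of order $pk/m$, whatever the readout is. Our main work is to prove that the nonconvex flow attains the resulting limit.

This paper makes three contributions.

- We prove a scaling law in $(t,m,p)$ with matching upper and lower bounds and no logarithmic loss (Theorem 4.5).
- For every $m\ge p$, we show that the flow eventually follows this law unless it stalls at a positive error. It does not stall when $p=1$ (Theorem 4.6).
- We show that the new term caps the exponent of every network built on the sketch (Theorem 4.7).

**Roadmap.** Section 2 reviews earlier work, and Section 3 defines the model. Section 4 states the main results. Section 5 bounds the approximation error near the initialization. Section 6 controls the weights along the flow. Section 7 derives the excess error, and Section 8 concludes.

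## 2 Related Work

### 2.1 Scaling Laws

Write $\beta=(b-1)/a$. A frozen sketch has time exponent $\beta$ [LWK+24]. Bordelon, Atanasov and Pehlevan [BAP25] used dynamical mean field theory to predict that feature learning raises it to $2\beta/(1+\beta)$ when $\beta<1$. Their main model confines the features to their initial span. They make this choice because a single unconstrained feature can fit the target, which they expect to make the scaling in model size trivial.

Bordelon and Pehlevan [BP25] derived mean field equations without this constraint. Those equations contain a noise term caused by the initial weights, and their numerics show finite networks eventually converging more slowly than infinite ones. We are not aware of an earlier determination of the slower rate.

The closest rigorous result is due to Watanabe, Karakida and Teramae [WKT26]. They prove the exponent $L\beta/(1+(L-1)\beta)$ for gradient flow on depth-$L$ linear networks with one output and widths comparable to the input dimension. At such widths our new term is invisible. Nakamuta and Teramae [NT26] study matrix targets at infinite width, assuming that the target and covariance are simultaneously diagonalizable. We treat a sketch that compresses the input, and many outputs without this alignment.

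### 2.2 Regression and Linear Networks

Splitting the spectrum into a head and a tail follows [BLLT20, LWK+24]. Gradient flow on a linear network conserves the difference of adjacent Gram matrices [ACH18, DHL18], and [MTVM21] uses this to obtain convergence rates. Lemmas 6.2 and 7.2 use the same identity restricted to the head, where it holds only approximately. The bound on distance travelled in terms of loss dissipated is classical; see [SAHR23] for its use as a speed limit in learning.

## 3 Preliminaries

Section 3.1 fixes notation, Section 3.2 recalls Gaussian estimates, and Section 3.3 defines the training dynamics.

### 3.1 Notations

For a vector or matrix $X$ with rows $X_1,X_2,\dots$, the block $X_{k:l}$ consists of the rows $k<i\le l$. We write $\|X\|$ for the Euclidean or operator norm, and $\|X\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For $G=\mathrm{diag}(\lambda_i)$, we set $\|X\|_G^2:=\sum_i\lambda_i\|X_i\|^2$, summed over the rows present. The *dyadic* numbers are $1,2,4,\dots$.

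Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the exponents and constants in Assumptions 4.1 and 4.3 and on a failure probability $\delta\in(0,1)$. They never depend on $m$, $p$ or $t$.

### 3.2 Useful Facts

**Fact 3.1.** Let $X\in\mathbb R^{K\times n}$ have independent centered Gaussian entries with variances in $[v_0,v_1]$, where $v_0>0$. For some $C=C(v_0,v_1)$, all $u>0$ and all $\epsilon\in(0,1)$:

- Part 1. $\|X\|\le C(\sqrt K+\sqrt n+u)$, except with probability $2e^{-u^2}$.
- Part 2. If $K\ge Cn$, then $X^\top X\succeq (v_0K/2)I$, except with probability $2e^{-K/C}$.
- Part 3. $\|X\|_F^2\ge\epsilon v_0Kn$, except with probability $(e\epsilon)^{Kn/2}$.

*Proof.* Part 1 is [Ver18, Theorem 4.4.5], and Part 3 is the chi-square Chernoff bound. For Part 2, fix a unit vector $v$. By Bernstein's inequality, $\|Xv\|^2$ is within $v_0K/4$ of its mean, except with probability $2e^{-cK}$. A union bound over a $1/4$-net of size $9^n$ gives $\|X^\top X-\mathbb EX^\top X\|\le v_0K/2$. Finally, $\mathbb EX^\top X\succeq v_0KI$. ∎

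### 3.3 Multiple Regression with a Trained Sketch

Let $x\in\ell^2$ and $y\in\mathbb R^p$. We work in an eigenbasis of $G:=\mathbb E[xx^\top]=\mathrm{diag}(\lambda_i)$, with $\lambda_1\ge\lambda_2\ge\cdots$ and $\mathrm{tr}\,G<\infty$. Let $W$ be the optimal parameter, with $\|W\|_G<\infty$, and let $\sigma^2:=\mathbb E\|y-W^\top x\|^2<\infty$. Writing $U:=R^\top$, we have
$$\mathbb E\|V^\top Rx-y\|^2=\sigma^2+\mathcal E,\qquad \mathcal E:=\|E\|_G^2,\qquad E:=UV-W.$$
We call $\mathcal E$ the excess error. We assume $m\ge p$ throughout, since otherwise $UV$ cannot have rank $p$.

**Definition 3.2 (Joint training).** Let $U(0)=U_0$ have i.i.d. $\mathcal N(0,1/m)$ entries, and let $V(0)=0\in\mathbb R^{m\times p}$. Both matrices follow the gradient flow of $\mathcal E/2$:
$$\dot U=-GEV^\top,\qquad \dot V=-U^\top GE. \tag{1}$$
We set
$$\Delta:=U-U_0,\quad N:=\|V\|_F^2,\quad D(t):=\int_0^t\big(\|\dot U\|_F^2+\|\dot V\|_F^2\big)^{1/2},\quad P(t):=\int_0^t\mathcal E.$$

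The right side of (1) is the mean update of one-pass SGD on both matrices, and $t$ plays the role of the sum of the step sizes. It is locally Lipschitz in $(\Delta,V)$ for the Frobenius norm. Since $\dot{\mathcal E}=-2\dot D^2$, the error is nonincreasing, and Cauchy–Schwarz gives
$$D(t)-D(s)\le\sqrt{(t-s)\mathcal E(s)}\qquad(s\le t). \tag{2}$$
Also $\|\Delta\|_F^2+N\le D^2$, so the solution exists for all time.

**Lemma 3.3 (Path length).** Fix $\nu>0$. Call a positive continuous function $\psi$ a *profile* if $s^{1-\nu}\psi(s)$ is nondecreasing on $(0,\infty)$. If $\mathcal E\le\Lambda\psi$ on $(0,t]$ for a profile $\psi$, then
$$D(t)^2+P(t)\le C_\nu\Lambda\, t\psi(t).$$

*Proof.* For $s\le t$ we have $s\mathcal E(s)\le\Lambda t\psi(t)(s/t)^\nu$. Dividing by $s$ and integrating bounds $P$. Summing (2) over the intervals $[2^{-n}t,2^{1-n}t]$, $n\ge1$, bounds $D$. ∎

## 4 Main Results

Section 4.1 gives the scaling law for the flow (1). Section 4.2 treats arbitrary readouts.

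### 4.1 Scaling Law for a Trained Sketch

**Assumption 4.1 (Power law spectrum).** $\lambda_i\asymp i^{-a}$ for some $a>1$.

**Assumption 4.2 (Well-specified model).** $\mathbb E[y\mid x]=W^\top x$.

**Assumption 4.3 (Parameter prior).** The entries $W_{ij}\sim\mathcal N(0,\omega_i/p)$ are independent of each other and of $U_0$, and $\lambda_i\omega_i\asymp i^{-b}$ with $1<b<a+1$.

The choice $\omega_i=1$, for which $b=a$, is the Gaussian case of the prior $\mathbb E[WW^\top]=I$ in [CGL+25].

**Definition 4.4 (Rates).** Let $\theta:=a+1-b>0$ and
$$\beta_1:=\frac{b-1}{a},\qquad \beta_2:=\frac{2(b-1)}{a+b-1},\qquad \beta_3:=\frac{b-1}{b}.$$
Define
$$\Psi_1:=t^{-\beta_1},\quad \Psi_2:=(t/\sqrt p)^{-\beta_2},\quad \Psi_3:=(mt/p)^{-\beta_3},\quad \Psi:=\min\{\Psi_1,\Psi_2\}+\Psi_3.$$

Every $\beta_i$ is less than $1$. We fix $\nu:=(1-\max_i\beta_i)/2$, so all four functions are profiles.

Each rate corresponds to a cost, in squared distance, of learning $k$ coordinates:
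$$\rho_1(k):=k^\theta,\qquad\rho_2(k):=\sqrt{pk^\theta},\qquad\rho_3(k):=pk/m.$$
Direct substitution shows that, for all $k,t>0$,
$$\frac{\Psi_i(t)}{k^{1-b}}=\Big(\frac{\rho_i(k)}{t\,k^{1-b}}\Big)^{\beta_i}. \tag{3}$$
We will also use that the conditions $t\ge p^{a/\theta}$, $\ \Psi_2(t)\le\Psi_1(t)$ and $t\Psi_2(t)\ge p$ are equivalent.

**Theorem 4.5 (Scaling law).** Suppose that:

- Assumptions 4.1–4.3 hold, and $(U,V)$ follows (1).
- The sketch is *wide*: $m\ge Cp^\kappa$ for a large enough constant $C$, where $\kappa:=4\max\{b/(b-1),1/\theta\}$.

Then, with probability at least $1-\delta$ over $U_0$ and $W$:

- Part 1. If $b\ge a$, then $\mathcal E(t)\asymp\Psi(t)$ for all $t\ge1$.
- Part 2. If $b<a$, then $\mathcal E(t)\asymp\Psi(t)$ for all $t\ge Cp^C$.

*Proof.* Part 1 is Lemma 7.5, Part 1. Part 2 follows from Lemma 7.5, Part 2 and Lemma 7.2, Part 3. ∎

For $b=a$, the law has three phases.

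| Time | Order of $\mathcal E(t)$ |
|---|---|
| $1\le t\le p^a$ | $t^{-(a-1)/a}$ |
| $p^a\le t\le m^{2a-1}/p^{a-1}$ | $(t/\sqrt p)^{-2(a-1)/(2a-1)}$ |
| $t\ge m^{2a-1}/p^{a-1}$ | $(mt/p)^{-(a-1)/a}$ |

More outputs make the accelerated phase start later and end earlier. The frozen exponent then returns, with time sped up by the factor $m/p$.

For general $b$, the final exponent is $\min\{\beta_2,\beta_3\}$. The feature-learning exponent $\beta_2$ therefore persists if and only if $b\le a-1$. For $b>a$, the final exponent is even smaller than the frozen exponent $\beta_1$.

**Theorem 4.6 (Every sketch dimension).** Suppose that Assumptions 4.1–4.3 hold, $m\ge p$, and $(U,V)$ follows (1). With probability at least $1-\delta$:

- Part 1. Either $\mathcal E(t)\ge cp^{-b}$ for all $t$, or $\mathcal E(t)\asymp\Psi(t)$ for all sufficiently large $t$.
- Part 2. If $p=1$, the second alternative holds, even for $m=1$.

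*Proof.* Let $t_1$ be the hitting time defined in Section 7.1. The first alternative holds if $t_1=\infty$. Otherwise Lemma 7.5, Part 2 gives the second. Lemma 7.6 gives Part 2. ∎

The flow depends on the inputs only through $G$. Both theorems thus apply to kernel regression, with $x$ replaced by a feature vector $\phi(x)$ that need not be Gaussian.

### 4.2 Scaling Limit for Arbitrary Readouts

**Theorem 4.7 (Exponent cap).** Suppose that Assumptions 4.1–4.3 hold, $m\ge p$ and $x\sim\mathcal N(0,G)$. With probability at least $1-\delta$, the following holds. Let $x\mapsto F_t(U(t)^\top x)$ be any family of predictors, with finite excess error $\mathcal E(t)$, such that:

- Each $F_t:\mathbb R^m\to\mathbb R^p$ is measurable.
- $U(0)=U_0$, and $U-U_0$ is locally absolutely continuous in Frobenius norm.
- $2\int_s^t\|\dot U\|_F^2\le\mathcal E(s)-\mathcal E(t)$ for all $s\le t$.

Then
$$\limsup_{t\to\infty}\ (mt/p)^{(b-1)/b}\,\mathcal E(t)\ge c.$$

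The last condition holds for gradient flow on any differentiable network with first layer $U$, whatever learning rates the other layers use. In particular, an exponent of [WKT26] that exceeds $(b-1)/b$ cannot persist on a sketch of fixed dimension.

*Proof.* We use the event of Lemma 5.1. By Gaussianity, $\mathbb E[W^\top x\mid U^\top x]$ is linear in $U^\top x$. Hence $\mathcal E(t)\ge\min_V\|U(t)V-W\|_G^2$.

Suppose that $\mathcal E(s)\le\epsilon\Psi_3(s)$ for all $s\ge s_0>0$. Cauchy–Schwarz gives $\|U(s')-U(s)\|_F^2\le s\mathcal E(s)$ for $s\le s'\le2s$. Sum the square roots over $s=2^ns_0$ and use $t\Psi_3(t)\to\infty$. This gives
$$\|\Delta(t)\|_F^2\le C\epsilon\, t\Psi_3(t)\qquad\text{for all large }t.$$
Take $t=pK^b/m$ with $K$ large and dyadic. Then $\Psi_3(t)=K^{1-b}$ and $t\Psi_3(t)=pK/m$. For small $\epsilon$, Lemma 5.2 gives $\mathcal E(t)\ge c\Psi_3(t)$, which is a contradiction if $\epsilon<c$. ∎

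## 5 Approximation Error Bounds near the Initialization

Section 5.1 collects the probabilistic estimates. Section 5.2 shows how far the weights must move to reach a given error.

### 5.1 Regularity of the Sketch and the Target

**Lemma 5.1.** There are a constant $A\ge1$ and dyadic numbers $K_p\in[p,Ap]$ and $K_m\in[m,Am]$ with the following property. With probability at least $1-\delta$, for all dyadic $K$, all $v\in\mathbb R^m$ and all unit $z\in\mathbb R^p$:

- Part 1. $\|W\|_G^2\le A$, $\ \|W_{0:K}\|_F^2\le AK^\theta$ and $\|W_{K:\infty}\|_G^2\le AK^{1-b}$.
- Part 2. $\|W_{K:2K}\|_F^2\ge K^\theta/A$ and $\|W_{K:2K}\|^2\le AK^{\theta-1}(1+K/p)$.
- Part 3. $\|(U_0)_{0:K}\|^2\le A(1+K/m)$ and $\|(G^{1/2}U_0)_{K:\infty}\|^2\le AK^{-a}(1+K/m)$.
- Part 4. If $K\ge K_p$, then $\|W_{K:2K}z\|_G^2\ge K^{1-b}/(Ap)$ and $\|W_{K:\infty}z\|_G^2\le AK^{1-b}/p$.
- Part 5. If $K\ge K_m$, then $A\|(U_0v-Wz)_{K:2K}\|\ge\sqrt{K/m}\,\|v\|+\sqrt{K^\theta/p}$.
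- Part 6. If $m\ge A$, then $(U_0)_{0:M}(U_0)_{0:M}^\top\succeq I/2$ for some dyadic $M\in[m/A,m]$.

*Proof.* Consider the matrices $\sqrt m\,(U_0)_{K:2K}$ and $\sqrt{pK^{1-\theta}}\,W_{K:2K}$. Their entries have variances of order one. We treat row $1$ as one more block.

Fact 3.1, Part 1 with $u=C\sqrt K$ gives
$$\|(U_0)_{K:2K}\|^2\lesssim1+K/m,\qquad \|W_{K:2K}\|^2\lesssim K^{\theta-1}(1+K/p).$$
The second block has rank at most $\min\{K,p\}$, so $\|W_{K:2K}\|_F^2\lesssim K^\theta$. Summing over dyadic blocks gives all the upper bounds, because $\theta>0$ and $a,b>1$.

The lower bound in Part 2 is Fact 3.1, Part 3. The other lower bounds follow from Fact 3.1, Part 2. We apply it to the second matrix for Part 4, to the two matrices side by side for Part 5, and to $\sqrt m\,(U_0)_{0:M}^\top$ for Part 6.

The failure probabilities decay exponentially in $K$, or in $m$ for Part 6. They sum to at most $\delta$ for suitable constants. ∎

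We work on this event for the rest of the paper. Given $V$, we use a singular value decomposition
$$Vz_j=\sqrt{s_j}\,\xi_j\qquad(j=1,\dots,p),$$
where the $z_j\in\mathbb R^p$ and the $\xi_j\in\mathbb R^m$ are orthonormal.

### 5.2 Lower Bounds on the Approximation Error

In this subsection, $U=U_0+\Delta$ and $V$ are arbitrary.

**Lemma 5.2 (Cost of moving the sketch).** Let $K\ge K_m$ be dyadic and $\|\Delta\|_F^2\le\rho_3(K)/(2A^2)$. Then $\mathcal E\gtrsim K^{1-b}$ for every $V$.

*Proof.* Since $\sum_j\|\Delta\xi_j\|^2\le\|\Delta\|_F^2$, at least $p/2$ indices satisfy $\|\Delta\xi_j\|\le A^{-1}\sqrt{K/m}$. For each of them,
$$\|(Ez_j)_{K:2K}\|\ge\|(\sqrt{s_j}\,U_0\xi_j-Wz_j)_{K:2K}\|-\sqrt{s_j}\,\|\Delta\xi_j\|\ge A^{-1}\sqrt{K^\theta/p},$$
where the first step is the triangle inequality and the second is Lemma 5.1, Part 5. Summing the squares gives $\mathcal E\gtrsim\lambda_{2K}K^\theta\asymp K^{1-b}$. ∎

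**Lemma 5.3 (Cost of moving both layers).** Suppose that:

- $K$ is dyadic, and either $\theta\le1$ or $K\ge p$.
- $r^2:=\|\Delta\|_F^2+\|V\|_F^2\le c_0\min\{\rho_1(K),\rho_2(K)\}$ for a small enough constant $c_0$.

Then $\mathcal E\gtrsim K^{1-b}$.

*Proof.* We may assume that Lemma 5.2 does not apply, so $K/m\lesssim1+r^2/p$. Let $B$ denote the block $K{:}2K$. Lemma 5.1, Part 3 gives
$$\|(U_0V)_B\|_F^2\lesssim(1+r^2/p)\,r^2\lesssim c_0K^\theta.$$
By Part 2, $\|W_B\|\lesssim\sqrt{K^\theta/p}$ if $K\ge p$, and $\|W_B\|\lesssim1$ if $K<p$ and $\theta\le1$. In both cases,
$$|\langle W_B,(\Delta V)_B\rangle|\le\|W_B\|\,r^2\lesssim c_0K^\theta.$$
Since $\|W_B\|_F^2\asymp K^\theta$, a small $c_0$ gives $\langle W_B,-E_B\rangle\ge\|W_B\|_F^2/2$. Hence $\|E_B\|_F^2\gtrsim K^\theta$, and we multiply by $\lambda_{2K}$. ∎

## 6 Norm Bounds along the Flow

Section 6.1 bounds the readout, and Section 6.2 bounds the head of the sketch. In both proofs we weight each output direction according to its singular value, which avoids any need to control the condition number of $V$.

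At a fixed time, let $S:=V^\top V$ and
$$e_j:=Ez_j,\qquad \ell_j:=\|e_j\|_G^2,\qquad g_j:=\|Ge_j\|,\qquad s_j':=z_j^\top\dot Sz_j.$$
Singular vectors are never differentiated. We have
$$\sum_j\ell_j=\mathcal E,\qquad\sum_js_jg_j^2=\|\dot U\|_F^2,\qquad\sum_js_j'=\dot N.$$
For every cutoff $L$,
$$\begin{aligned}s_j'&=-2\langle Ge_j,UVz_j\rangle\\&=-2\ell_j-2\langle Ge_j,Wz_j\rangle\\&\le-\tfrac74\ell_j+2\|(Ge_j)_{0:L}\|\,\|W_{0:L}z_j\|+4\|W_{L:\infty}z_j\|_G^2,\end{aligned}\tag{4}$$
where the first step is (1), the second uses $UV=E+W$, and the third uses Cauchy–Schwarz and $2\sqrt{\ell x}\le\ell/4+4x$. Summing over $j$ for dyadic $L$ gives
$$\dot N+\tfrac74\mathcal E\le J_L+4AL^{1-b},\qquad J_L:=2\|(GE)_{0:L}\|_F\|W_{0:L}\|_F. \tag{5}$$

For $\tau>0$, let $Z:=\tau\log\det(I+S/\tau)$ and $\chi_j:=\tau/(\tau+s_j)$. Then
$$\dot Z=\sum_j\chi_js_j',\qquad Z\le\min\{N,\ N/2+p\tau\},\qquad 1-\chi_j\le\tfrac12\sqrt{s_j/\tau},\qquad\chi_j\sqrt{s_j}\le\tfrac12\sqrt\tau. \tag{6}$$

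### 6.1 Upper Bound on the Readout

**Lemma 6.1.** For all dyadic $K$ and $t>0$,
$$N(t)\lesssim\rho_2(K)+\sqrt{\rho_2(K)}\,D(t)+tK^{1-b}.$$

*Proof.* We have
$$\dot N-\dot Z=\sum_j(1-\chi_j)s_j'\le\tau^{-1/2}\|\dot U\|_F\|W_{0:K}\|_F+4\|W_{K:\infty}\|_G^2,$$
where the inequality uses (4) with $L=K$, then (6) and Cauchy–Schwarz. Integrating and using Lemma 5.1, Part 1 gives
$$N/2\le p\tau+C\tau^{-1/2}K^{\theta/2}D+CtK^{1-b}.$$
Choose $\tau=\sqrt{K^\theta/p}$. ∎

### 6.2 Upper Bound on the Head of the Sketch

**Lemma 6.2.** Let $H_K:=\|\Delta_{0:K}\|_F^2$ and $u_K:=\sqrt{p+\rho_3(K)}$. For all dyadic $K$, at every time $t>0$,
$$H_K\lesssim N+u_KD+(D+u_K)\big(tK^{1-b}P\big)^{1/4}.$$

*Proof.* By (1),
$$\dot H_K=\sum_j\mu_j-2\langle\dot U_{0:K},(U_0)_{0:K}\rangle,\qquad\mu_j:=-2\langle(Ge_j)_{0:K},(UVz_j)_{0:K}\rangle.$$
The matrix $\dot U$ has rank at most $p$. By Lemma 5.1, Part 3, the term involving $U_0$ is therefore at most $Cu_K\|\dot U\|_F$.

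We bound $\mu_j$ in two ways:
$$\mu_j\le2g_j\|W_{0:K}z_j\|,\qquad\mu_j\le s_j'+2\sqrt{s_j\ell_j}\,\|U_{K:\infty}\xi_j\|_G.$$
The first substitutes $UVz_j=e_j+Wz_j$ and drops a nonpositive term. The second splits the first line of (4) at $K$. Lemma 5.1, Part 3 also gives
$$\sum_j\|U_{K:\infty}\xi_j\|_G^2\lesssim K^{-a}(D+u_K)^2.$$

Weight the two bounds on $\mu_j$ by $1-\chi_j$ and $\chi_j$, respectively. By (6) and Cauchy–Schwarz,
$$\sum_j\mu_j\le\dot Z+C\tau^{-1/2}K^{\theta/2}\|\dot U\|_F+C\tau^{1/2}K^{-a/2}(D+u_K)\sqrt{\mathcal E}.$$
Integrate, using $Z\le N$ and $\int_0^t\sqrt{\mathcal E}\le\sqrt{tP}$:
$$H_K\lesssim N+u_KD+(D+u_K)\big(\tau^{-1/2}K^{\theta/2}+\tau^{1/2}K^{-a/2}\sqrt{tP}\big).$$
Choose $\tau$ to make the last two summands equal, and use $\theta-a=1-b$. ∎

## 7 Excess Error for a Trained Sketch

Section 7.1 proves a descent inequality, and Section 7.2 treats the start of training. Sections 7.3 and 7.4 give the upper and lower bounds. Section 7.5 treats one output.

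### 7.1 A Descent Inequality

Define
$$\varepsilon_1:=K_p^{1-b}/(4Ap)\asymp p^{-b},\qquad t_1:=\inf\{t:\mathcal E(t)\le\varepsilon_1\}.$$
Fix a dyadic constant $Q\ge2$ with $4A^2(Q/2)^{1-b}\le1/16$.

**Lemma 7.1.** For every dyadic $K\ge2K_p$, at all times,
$$\dot N+\tfrac32\mathcal E\le C\|\dot U\|_F\big(\sqrt{H_K}+u_K\big)+CK^{1-b}+\mathbf 1\{t<t_1\}\,J_{QK_p}.$$

*Proof.* We apply (4) with a separate cutoff $L$ for each $j$. We use Lemma 5.1, Part 4 throughout.

**Case 1: $\ell_j>\varepsilon_1$.** This requires $t<t_1$. Take $L=QK_p$. Then
$$\|W_{L:\infty}z_j\|_G^2\le4A^2Q^{1-b}\varepsilon_1\le\ell_j/16.$$
So the sum of $s_j'+\frac32\ell_j$ over these indices is at most $J_{QK_p}$.

**Case 2: $\ell_j\le\varepsilon_1$.** Let $k$ be the largest dyadic number in $[K_p,K/2]$ with $\ell_j\le k^{1-b}/(4Ap)$. Take $L=\min\{Qk,K\}$.

If $L=K$, then $\|W_{L:\infty}z_j\|_G^2\le AK^{1-b}/p$. If $L<K$, then $2k\le K/2$, so maximality gives $\ell_j>(2k)^{1-b}/(4Ap)$. The choice of $Q$ then gives $\|W_{L:\infty}z_j\|_G^2\le\ell_j/16$.

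For the head, $\|W_{k:2k}z_j\|_G\ge2\sqrt{\ell_j}$ implies $\|(UVz_j)_{k:2k}\|_G\ge\sqrt{\ell_j}$. Therefore
$$\|(e_j)_{0:L}\|\le\sqrt{\ell_j/\lambda_{Qk}}\le\sqrt{\lambda_k/\lambda_{Qk}}\;\|(UVz_j)_{0:K}\|.$$
Since $Wz_j=UVz_j-e_j$, this yields $\|W_{0:L}z_j\|\lesssim\sqrt{s_j}\,\|U_{0:K}\xi_j\|$. Now (4) gives
$$s_j'+\tfrac32\ell_j\le C\sqrt{s_j}\,g_j\|U_{0:K}\xi_j\|+4AK^{1-b}/p.$$
Sum over $j$, using Cauchy–Schwarz and $\sum_j\|U_{0:K}\xi_j\|^2\lesssim H_K+u_K^2$. ∎

### 7.2 The Early Phase

**Lemma 7.2.** Suppose that the sketch is wide, and let $t_*:=c_*m^{a/4}$ for a small constant $c_*$.

- Part 1. For $t\le t_*$ and dyadic $L\le M$, we have $\int_0^tJ_L\le CL^{\theta/2}D(t)+CL^\theta+P(t)/2$.
- Part 2. $\mathcal E\lesssim\Psi_1$ on $(0,t_*]$.
- Part 3. $t_1\lesssim p^{ab/(b-1)}$, $\ \max\{t_1,p^{a/\theta}\}\le t_*$ and $QK_p\le M$.

*Proof.* We choose $c_*$ first and the constant in the width condition afterwards, so that $t_*\ge1$.

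**Part 1.** On $[0,t_*]$ we have $\mathcal E\le A$ and $D\le\sqrt{At_*}$. By Lemma 5.1, Part 3,
$$\zeta:=\sup_{t\le t_*}\|(G^{1/2}U)_{M:\infty}\|\lesssim m^{-a/2}\sqrt{t_*}=c_*^2t_*^{-3/2}.$$
By (1),
$$\frac{d}{dt}\big(U_{0:M}^\top U_{0:M}-VV^\top\big)=Y+Y^\top,\qquad Y:=U_{M:\infty}^\top(GE)_{M:\infty}V^\top.$$
We have $\int_0^{t_*}\|Y\|\lesssim\zeta t_*^{3/2}\lesssim c_*^2$. For small $c_*$, it follows that
$$U_{0:M}^\top U_{0:M}\succeq(U_0)_{0:M}^\top(U_0)_{0:M}-I/4.$$
By Weyl's inequality and Lemma 5.1, Part 6, all $M$ singular values of $U_{0:M}$ are at least $1/2$. Hence
$$\|(GE)_{0:M}\|_F\le2\|U_{0:M}^\top(GE)_{0:M}\|_F\le2\|\dot V\|_F+2\zeta\sqrt{\mathcal E}.$$
Since $\zeta^2\lesssim1/t_*$, Young's inequality gives $J_L\le CL^{\theta/2}\|\dot V\|_F+CL^\theta/t_*+\mathcal E/2$. Integrate.

**Part 2.** The ratio $\mathcal E/\Psi_1$ tends to $0$ at time $0$. So it attains its maximum $\Lambda$ over $(0,t_*]$ at some $t$. If $t\le1$, then $\Lambda\le A$.

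Otherwise let $L$ be the largest dyadic number at most $t^{1/a}$. Then $L\le m^{1/4}\le M$, and $\rho:=t\Psi_1(t)\asymp L^\theta\asymp tL^{1-b}$. We get
$$\Lambda\rho=t\mathcal E(t)\le P(t)\lesssim\sqrt\rho\,D(t)+\rho\lesssim(\sqrt\Lambda+1)\rho,$$
where the second step uses monotonicity, the third integrates (5) using Part 1, and the fourth is Lemma 3.3. Thus $\Lambda\lesssim1$.

**Part 3.** The width condition makes $t_*$ an arbitrarily large multiple of $\max\{p^{ab/(b-1)},p^{a/\theta}\}$, and $M$ an arbitrarily large multiple of $p$. By Part 2, $\mathcal E(Cp^{ab/(b-1)})\le\varepsilon_1$. ∎

### 7.3 Upper Bound on the Excess Error

The norm bounds turn any upper bound of the right shape into a better one.

**Lemma 7.3 (Self-improvement).** Suppose that:

- $\psi\ge\Psi_2+\Psi_3$ is a profile, and $\mathcal E\le\Lambda\psi$ on $(0,t]$ with $\Lambda\ge1$.
- $\rho:=t\psi(t)\ge\max\{p,p^\theta\}$.
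- Either $t\ge2t_1$ or the sketch is wide.

Then $\mathcal E(t)\lesssim\Lambda^{7/8}\psi(t)$.

*Proof.* Let $K$ be the smallest dyadic number with $K\ge2K_p$ and $K^{1-b}\le\psi(t)$. Then
$$tK^{1-b}+\rho_2(K)+u_K^2\lesssim\rho.$$
If $K=2K_p$, this follows from $K\asymp p\le m$ and the lower bound on $\rho$. Otherwise $K^{1-b}\asymp\psi(t)$, and it follows from (3) and $\rho\ge p$.

Lemmas 3.3, 6.1 and 6.2, applied in this order, give throughout $[0,t]$
$$D^2+P\lesssim\Lambda\rho,\qquad N\lesssim\Lambda^{1/2}\rho,\qquad H_K\lesssim\Lambda^{3/4}\rho.$$
So the first two terms on the right of Lemma 7.1 have integral at most $C\Lambda^{7/8}\rho$.

If $t\ge2t_1$, integrate Lemma 7.1 over $[t_1,t]$. This gives $t\mathcal E(t)\lesssim N(t_1)+\Lambda^{7/8}\rho\lesssim\Lambda^{7/8}\rho$.

If the sketch is wide, integrate over $[0,t]$. By Lemma 7.2, Parts 1 and 3, the last term contributes at most $C\Lambda^{1/2}\rho+P(t)/2$. Hence $t\mathcal E(t)\le P(t)\lesssim\Lambda^{7/8}\rho$. ∎

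**Lemma 7.4 (Upper bound).** The following bounds hold for all $t>0$.

- Part 1. If the sketch is wide and $b\ge a$, then $\mathcal E\lesssim\Psi$.
- Part 2. If $t_2:=\max\{2t_1,p,p^\theta\}$ is finite, then $\mathcal E\lesssim\Psi_2+\Psi_3+(t_2/t)^{1-\nu}$.

*Proof.* Use the profile $\psi=\Psi_2+\Psi_3$ in Part 1, and the stated right side in Part 2. Fix $T>0$, and let $\mathcal E/\psi$ attain its maximum $\Lambda$ over $(0,T]$ at $t$. We may assume $\Lambda\ge1$, and we show that $\Lambda\lesssim1$ uniformly in $T$.

**Part 1.** If $t\le p^{a/\theta}$, Lemma 7.2 gives $\mathcal E(t)\lesssim\Psi_1(t)\le\psi(t)$. Otherwise $t\psi(t)\ge p\ge p^\theta$, since $\theta\le1$, and Lemma 7.3 gives $\Lambda\lesssim\Lambda^{7/8}$. Thus $\mathcal E\lesssim\psi$. From time $p^{a/\theta}$ on we have $\psi=\Psi$, and before it $\mathcal E\lesssim\Psi_1\le\Psi$.

**Part 2.** If $t\le t_2$, then $\psi(t)\ge1$ and $\Lambda\le A$. Otherwise $t\psi(t)\ge t_2$, and Lemma 7.3 again gives $\Lambda\lesssim\Lambda^{7/8}$. ∎

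### 7.4 Lower Bound on the Excess Error

The upper bound limits the distance travelled, and Section 5 converts this into a lower bound.

**Lemma 7.5 (Matching bounds).** We have $\mathcal E(t)\asymp\Psi(t)$ in each of these settings.

- Part 1. The sketch is wide, $b\ge a$ and $t\ge1$.
- Part 2. $t_1<\infty$ and $t\ge t_2^{1/\nu}$.

*Proof.* In Part 2 we have $t\ge p^{a/\theta}$, because $\nu\le1-\beta_1=\theta/a$. Moreover,
$$(t_2/t)^{1-\nu}\le t^{2\nu-1}\le\Psi_2(t),\qquad t\Psi(t)\ge t^{2\nu}\ge t_2\ge p^\theta.$$
So in both parts, Lemma 7.4 bounds $\mathcal E$ by a profile whose value at $t$ has order $\Psi(t)$. This proves the upper bound, and Lemma 3.3 gives $D(t)^2\lesssim t\Psi(t)$.

Define $k$ by $k^{1-b}=\Psi(t)$. Since $\Psi(t)\le2$, we have $k\gtrsim1$. Let $K$ be the smallest dyadic number at least $C_0k$, where $C_0$ is a large constant. It suffices to show that Lemma 5.2 or 5.3 applies to $K$.

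**Case 1: $\Psi_3(t)\le\min\{\Psi_1(t),\Psi_2(t)\}$.** Both $\Psi_1(t)$ and $\Psi_2(t)$ are at least $k^{1-b}/2$. By (3),
$$D(t)^2\lesssim t\Psi(t)\lesssim\min\{\rho_1(k),\rho_2(k)\}.$$
If $\theta>1$, we are in Part 2, and $p^\theta\le t\Psi(t)\lesssim k^\theta$ gives $k\gtrsim p$. So Lemma 5.3 applies for large $C_0$.

**Case 2: $\Psi_3(t)>\min\{\Psi_1(t),\Psi_2(t)\}$.** We first check that $t\ge p^{a/\theta}$ in Part 1 as well. If not, $k_1:=t^{1/a}$ satisfies
$$\rho_3(k_1)\le p^{1+1/\theta}/m\le1\le tk_1^{1-b}.$$
Then (3) gives $\Psi_3(t)\le k_1^{1-b}=\Psi_1(t)\le\Psi_2(t)$, a contradiction.

Hence $t\Psi(t)\ge p$. Since $\Psi_3(t)\ge k^{1-b}/2$, identity (3) also gives $t\Psi(t)\lesssim pk/m$. Thus $k\gtrsim m$ and $D(t)^2\lesssim\rho_3(k)$. So Lemma 5.2 applies for large $C_0$. ∎

### 7.5 Convergence for One Output

**Lemma 7.6.** If $p=1$, then $t_1<\infty$ outside a null set.

*Proof.* Here $c'$ and $C'$ may depend on $U_0$ and $W$, but not on time. Almost surely $\dot V(0)=U_0^\top GW\ne0$, so $\eta:=\|W\|_G-\sqrt{\mathcal E(1)}>0$. Fix a dyadic $L$ with $AL^{1-b}\le\min\{\eta^2/4,\varepsilon_1/8\}$.

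For $t\ge1$, the triangle inequality gives $\|(UV)_{0:L}\|_G\ge\eta/2$. Hence $(1+D)\|V\|\ge c'$. Since $\|\dot U\|_F=\|V\|\,\|GE\|$, we get $J_L\le C'(1+D)\dot D$. Also $|\dot N|\le2D\dot D$.

If $t_1=\infty$, then (5) gives $\varepsilon_1\le C'(1+D)\dot D$. Using $D^2\le At$, we obtain $-\dot{\mathcal E}=2\dot D^2\ge c'/t$ for all $t\ge1$. This contradicts $\mathcal E\ge0$. ∎

## 8 Conclusion

Training the sketch removes the approximation floor of sketched multiple regression and replaces it with the term $(mt/p)^{-(b-1)/b}$. In this term, features per output and training time are interchangeable. It determines the final exponent whenever $b\ge a-1$, and for Gaussian inputs no readout network can improve on its exponent.

Three questions remain open here. For $p>1$ and $p\le m<Cp^\kappa$, we have not ruled out stalling. For $b<a$, the two-sided law starts only at a time polynomial in $p$. Finally, our results concern population gradient flow. A law in the number of SGD steps would also have to account for sampling noise and step size stability.
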